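\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\title{Minimum divergence estimators and maximum likelihood:\\ a characterization of exponential families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a divergence such that, in a regular parametric model with Lebesgue densities, its minimum dual divergence estimator equals the MLE for every sample if and only if the model is an exponential family. The second derivative of its generator is locally H\"older of every order less than one. This smoothness is sharp: any finite set of divergences whose generators have a positive Lipschitz second derivative near $1$ yields the MLE on a common regular model which is not exponential. We also show that the power divergences yield the MLE in the logistic location model for indices in $[0,3/2]$, and in the Cauchy location-scale model for indices in $[0,2]$.
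\end{abstract}

\section{Introduction}

\subsection{Context and scope}

Minimum dual divergence estimators are due to Liese and Vajda \cite{LV} and to Broniatowski and Keziou \cite{BK}. Broniatowski \cite{B} stated that on exponential families they all coincide with the maximum likelihood estimator (MLE), and suggested that they differ from it in other models; see also Remark 6 in \cite{B2}. This raises two questions. How far beyond exponential families does the coincidence extend? Can it be used to characterize these families?

The results we know of outside exponential families are asymptotic or numerical. The estimators are first order efficient under regularity conditions \cite{BK}, and related adversarial estimators are asymptotically equivalent to the MLE \cite{SCZ}. Al Mohamad \cite{AM} observed in simulations that they behave much like the MLE in several non exponential models. None of this separates exponential families from other models, and we know of no converse to the statement of \cite{B}. The recent characterization in \cite{BLG} goes in another direction: it singles out a divergence through a projection property.

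The answer depends on the smoothness of the divergence at the point $1$.

\begin{itemize}
\item There is one explicit divergence function $\varphi_*$ which gives the MLE on every exponential family and on no other regular model with Lebesgue densities, whatever the dimensions of the parameter and of the data (Theorem \ref{main}). It is of class $C^2$, and $\varphi_*''$ is locally H\"older of every order less than $1$.
\item No divergence function with a positive Lipschitz second derivative near $1$ has this property. Any finite set of such functions gives the MLE on a common regular non exponential model, with a small parameter interval (Theorem \ref{smooth}).
\item For the usual divergences the coincidence extends to classical models on their whole parameter space. For instance the Hellinger, Kullback-Leibler and Pearson divergences all give exactly the MLE in the Cauchy location-scale model (Theorem \ref{power}).
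\end{itemize}

The first result rests on Efron's observation \cite{E} that exponential families are the models with zero statistical curvature. The new point is a divergence whose oscillations detect any nonzero curvature, however small. Discrete models are not covered by this converse.

We do not use the coincidence theorem of \cite{B}. Its proof examines the inner maximization only locally, and the statement needs some restriction on the divergence, as an example in Section \ref{examples} shows. Each coincidence needed here is proved directly.

\subsection{Notation}

A \emph{divergence function} is a strictly convex differentiable function $\varphi$ on $]0,\infty[$ with $\varphi(1)=\varphi'(1)=0$. Put $\varphi^{\#}(x):=x\varphi'(x)-\varphi(x)$ and
\[
f(u):=\varphi'(e^u),\qquad g(u):=\varphi^{\#}(e^u).
\]
Both functions are increasing and vanish at $0$, and $dg=e^u\,df$. Hence $g(u)>f(u)$ for $u\neq0$.

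Let $\mathcal P=\{P_\theta,\ \theta\in\Theta\}$ be a model with positive densities $p_\theta$, where $\Theta\subset\R^d$ is open. We write $\ell_\theta:=\log p_\theta$, and $s_\theta$, $\ddot\ell_\theta$ for its gradient and Hessian in $\theta$. The integral of $\zeta$ with respect to $Q$ is denoted by $Q\zeta$. With $A=A_{\theta,\alpha}:=\ell_\theta-\ell_\alpha$, define
\[
M_Q(\theta,\alpha):=P_\theta f(A)-Qg(A),\qquad D_Q(\theta):=\sup_{\alpha\in\Theta}M_Q(\theta,\alpha).
\]
When $Q$ is the empirical measure $P_n$ of a sample we write $M_n$ and $D_n$. A minimum dual divergence estimator is a minimizer of $D_n$.

We say that $\varphi$ \emph{reproduces the MLE} on $\mathcal P$ if, for every $n$ and every sample whose likelihood attains its maximum on $\Theta$, the minimizers of $D_n$ are exactly the maximizers of the likelihood. A \emph{root} is a solution of $P_ns_\theta=0$.

\begin{lemma}\label{roots}
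Assume that, for every sample,
\begin{equation}\label{first}
M_n(\theta,\theta-h)=-h\cdot P_ns_\theta+O(|h|^2)\qquad(h\to0)
\end{equation}
at each $\theta$, and that each root $\theta$ maximizes the likelihood and satisfies $M_n(\theta,\alpha)\le0$ for all $\alpha$. Then $\varphi$ reproduces the MLE.
\end{lemma}

\begin{proof}
Since $M_n(\theta,\theta)=0$, the function $D_n$ is nonnegative and vanishes at the roots. By (\ref{first}) it is positive elsewhere. As $\Theta$ is open, the roots are exactly the maximizers of the likelihood.
\end{proof}

Because $P_\theta(1-e^{-A})=0$, expansion (\ref{first}) holds in any smooth model for which $\sup_x|A_{\theta,\theta-h}(x)|=O(|h|)$, provided that $f(u)$ and $g(u)$ are both $u+O(u^2)$ near $0$.

We call $\mathcal P$ an \emph{exponential family} if
\[
p_\theta=\exp\left[\beta(\theta)\cdot T-C(\beta(\theta))\right]p_*,
\]
where $\beta$ is a diffeomorphism of $\Theta$ onto an open subset of $\R^d$ and $1,T_1,\dots,T_d$ are linearly independent modulo null sets. Curved exponential families are therefore not included.

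\subsection{Regular models and examples}\label{examples}

The converse is proved under conditions of the Cram\'er-Wald type. The model is \emph{regular} if the following hold.

\begin{itemize}
\item[\textbf{(R1)}] $\Theta$ is connected. The $p_\theta$ are positive Lebesgue densities on an open set $\X\subset\R^m$. They are defined and distinct for $\theta$ in the closure $\overline\Theta$, and $\ell_\theta(x)$ is $C^3$ in $(\theta,x)$ on a neighborhood of $\overline\Theta\times\X$.
\item[\textbf{(R2)}] For $\theta\in\Theta$ and $v\neq0$, the gradient in $x$ of $v\cdot s_\theta(x)$ is nonzero almost everywhere.
\item[\textbf{(R3)}] Each compact $K\subset\overline\Theta$ has a continuous \emph{envelope} $H\geq1$ on $\X$. This means that $\int H^3\sup_{\theta\in K}p_\theta\,dx<\infty$ and that, for $\theta,\alpha\in K$, $H$ dominates $|A_{\theta,\alpha}|$ and the moduli of the $\theta$-derivatives of $\ell_\theta$ of orders $1,2,3$.
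\item[\textbf{(R4)}] If $\Theta$ is unbounded, then $p_\alpha\to0$ locally uniformly on $\X$ as $|\alpha|\to\infty$, and the envelope of $K$ also satisfies $A_{\theta,\alpha}\geq-H$ for $\theta\in K$ and all $\alpha\in\overline\Theta$.
\end{itemize}

When $\X$ is connected and $\ell_\theta$ is analytic in $(\theta,x)$, (R2) only says that the Fisher information is nonsingular. The normal, logistic and Student location models on $\R$ are regular.

The power divergence functions are
\[
\varphi_\gamma(x):=\frac{x^\gamma-\gamma x+\gamma-1}{\gamma(\gamma-1)},\qquad \varphi_0(x):=x-1-\log x,\qquad\varphi_1(x):=x\log x-x+1 .
\]
For them
\begin{equation}\label{boxcox}
f=B_{\gamma-1},\qquad g=B_\gamma,\qquad\text{where }B_\gamma(u):=\int_0^ue^{\gamma v}\,dv .
\end{equation}
The function $\varphi_0$ gives the MLE in every model. On the other hand, for $\varphi_3$ and the model $N(\theta,1)$,
\[
M_n(\theta,\theta-h)=\tfrac12e^{3h^2}-\tfrac13e^{3h^2/2+O(|h|)}-\tfrac16 .
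\]
Thus $D_n\equiv+\infty$ for every sample, although all divergences within the model are finite.

\section{An oscillating divergence function}

\subsection{Construction}

Fix an even $C^\infty$ function $\omega$ with values in $[0,1]$, equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $]-1,1[$. Put $\bar\omega:=\int\omega\le2$. Let $\langle y\rangle$ be the distance from $y$ to the nearest integer, and let $z_0\geq5$ be an integer to be chosen below. For $u\neq0$ write $z:=\log(1/|u|)$. When $z>z_0$ define
\[
w(u):=\begin{cases}1/z&\text{if }u<0,\\ 1/z+\frac14\sin^2\sqrt z&\text{if }u>0,\end{cases}
\qquad\qquad a(u):=\omega\left(\frac{\langle z^2\rangle}{w(u)}\right),
\]
and put $a(u):=1$ for all other $u$. Since $w<1/2$, the function $a$ is $C^\infty$ on $\R\setminus\{0\}$. Its graph is a comb whose teeth accumulate at $0$. On the negative side the teeth occupy a vanishing proportion of the line. On the positive side this proportion oscillates slowly. Set
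\[
b(u):=\tfrac12u^2e^{-|u|}\,(1-a(u)).
\]

The first two derivatives of $a$ with respect to $z$ are $O(z^2)$ and $O(z^4)$. So $b$ is $C^1$ with compact support, and for $z\geq z_0$
\[
|b'(u)|\le C|u|z^2,\qquad |b''(u)|\le Cz^4,
\]
where $C$ does not depend on $z_0$. We fix $z_0$ so large that $|b'|\le1/2$. As $b''$ belongs to every $L^p$ with $p<\infty$, the function $b'$ is H\"older of every order less than $1$. Define
\begin{equation}\label{phistar}
\varphi_*(x):=\varphi_0(x)+x\int_0^{\log x}e^{-v}b(v)\,dv .
\end{equation}
Differentiation gives $\varphi_*''(x)=(1+b'(\log x))/x^2$. Hence $\varphi_*$ is a $C^2$ divergence function and $\varphi_*''$ is locally H\"older of every order less than $1$. Moreover $\frac12\varphi_0\le\varphi_*\le\frac32\varphi_0$, so that $\varphi_*$ inherits from $\varphi_0$ the growth condition (RC) of \cite{B}.

Until the end of Section \ref{converse}, the notation $f,g,M,D$ refers to $\varphi_*$. We have
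\[
g(u)=u+b(u),\qquad f(u)=1-e^{-u}+\tilde b(u),\qquad \tilde b(u):=e^{-u}b(u)+\int_0^ue^{-v}b(v)\,dv,
\]
and therefore
\begin{equation}\label{M}
M_Q(\theta,\alpha)=P_\theta\tilde b(A)-QA-Qb(A).
\end{equation}
The functions $b$ and $\tilde b$ are bounded, and $\tilde b'=e^{-u}b'$. Uniformly on $\R$,
\begin{equation}\label{bounds}
\begin{gathered}
b(u),\ \tilde b(u)=\tfrac12u^2(1-a(u))+O(|u|^3),\\
|b(u)|+|\tilde b(u)|\le Cu^2,\qquad |b'(u)|+|\tilde b'(u)|\le C|u|^{1/2}.
\end{gathered}
\end{equation}

\begin{proposition}\label{direct}
The function $\varphi_*$ reproduces the MLE on every exponential family.
\end{proposition}

\begin{proof}
We first check that $f(u)\le u\le g(u)$. The second inequality holds because $b\geq0$. The first one is equivalent to
\[
b(u)+e^u\int_0^ue^{-v}b(v)\,dv\le\int_0^uve^v\,dv .
\]
For $u<0$ the left side is at most $b(u)\le\frac12u^2e^u$, which is at most the right side. For $u>0$ the bound $b(v)\le v^2/2$ shows that the left side is at most $\int_0^u(e^v-1)\,dv$, and $e^v-1\le ve^v$.

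At a root $\theta$ we have $P_nT=P_\theta T$, so $\theta$ maximizes the likelihood. Since $A$ is affine in $T$,
\[
M_n(\theta,\alpha)\le P_\theta A-P_nA=0 .
\]
Expansion (\ref{first}) follows from (\ref{M}), (\ref{bounds}) and $P_\theta A_{\theta,\theta-h}^2=O(|h|^2)$. Apply Lemma \ref{roots}.
\end{proof}

\subsection{Averaging over the teeth}

Put $\psi(u):=1/w(u)$ if $z>z_0$ and $\langle z^2\rangle\le w(u)/2$, and $\psi(u):=0$ otherwise. This function is carried by the top of the teeth:
\begin{equation}\label{top}
(1-a)\,\psi=0 .
\end{equation}

\begin{lemma}\label{teeth}
Let the model be regular and let $\theta_0\in\Theta$. Let $t_k>0$ tend to $0$, and let $v_k$ be unit vectors tending to $v$. Put $A_k:=A_{\theta_0,\theta_0-t_kv_k}$, $F:=v\cdot s_{\theta_0}$ and $G:=\{F\neq0,\ \nabla F\neq0\}$. Then $G$ is open and has full measure in $\X$, and the following hold.
\begin{itemize}
\item[(a)] $\int\zeta\,\psi(A_k)\,dx\to\int\zeta\,dx$ for every continuous $\zeta$ with compact support in $G$.
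\item[(b)] $\int_{F<0}\zeta\,a(A_k)\,dx\to0$ for every integrable $\zeta$.
\item[(c)] Suppose that $\frac14\sin^2\sqrt{\log(1/t_k)}=\eta>0$ for all $k$. Then $\int\zeta\,a(A_k)\,dx\to\bar\omega\eta\int_{F>0}\zeta\,dx$ for every integrable $\zeta$. Also, on each compact subset of $\{F>0\}$, $\psi(A_k)\le2/\eta$ for large $k$.
\end{itemize}
\end{lemma}

\begin{proof}
The complement of $G$ is the union of a hypersurface and of a set which is null by (R2).

Cut each half line near $0$ into the periods $j-\frac12\le z^2\le j+\frac12$. Over a period $z$ varies by $O(1/z)$. So $|u|$ and $|d(z^2)/du|$ are constant there up to a factor $1+o(1)$ as $j\to\infty$. The same is true of $w$, because $w\geq1/z$ and $dw/dz=O(z^{-1/2})$. The means of $\psi$ and of $a$ over a period are thus $1+o(1)$ and $(\bar\omega+o(1))w$.

Now put $u=t_ky$. The periods which meet a given compact subset of $\{y\neq0\}$ have lengths tending to $0$ in the variable $y$. Further, $w(t_ky)\to0$ locally uniformly on $\{y<0\}$, and in case (c) $w(t_ky)\to\eta$ locally uniformly on $\{y>0\}$. Consequently, in the sense of vague convergence,
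\begin{equation}\label{vague}
\begin{gathered}
\psi(t_ky)\,dy\to dy\ \text{ on }\{y\neq0\},\qquad a(t_ky)\,dy\to0\ \text{ on }\{y<0\},\\
a(t_ky)\,dy\to\bar\omega\eta\,dy\ \text{ on }\{y>0\}\ \text{ in case (c)}.
\end{gathered}
\end{equation}

The functions $F_k:=A_k/t_k=\int_0^1v_k\cdot s_{\theta_0-\tau t_kv_k}\,d\tau$ tend to $F$ in $C^1$ on compact sets. This gives the last claim of (c). Let $\zeta$ be continuous with compact support in $G$. By a partition of unity we may assume that its support is interior to a closed cube contained in $G$, on which one partial derivative, say $\partial_1F$, does not vanish. The change of variable $x_1\mapsto F_k(x)$ shows that the image of $\zeta\,dx$ by $F_k$ has a continuous density. For large $k$ these densities vanish outside a fixed compact subset of one open half line, and they converge uniformly to the density of the image by $F$. So (\ref{vague}) gives the three limits for such $\zeta$. Those in (b) and (c) extend to integrable $\zeta$ by density, since $0\le a\le1$.
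\end{proof}

\section{A characterization of exponential families}\label{converse}

Our main result is the following.

\begin{theorem}\label{main}
The divergence function $\varphi_*$ reproduces the MLE on a regular model if and only if this model is an exponential family.

More precisely, suppose that the model is regular and not exponential. Then for every large $n$ there is a set of samples of size $n$, of positive probability under every $P_\theta$, on which the MLE exists and no maximizer of the likelihood minimizes $D_n$.
\end{theorem}

In view of Proposition \ref{direct}, only the second statement has to be proved. The idea is as follows. To second order, $\varphi_*$ behaves like $\varphi_0$ on the teeth and like $\varphi_1$ between them. The model puts little mass on the teeth, but a sample may sit almost entirely on them. The leading term of $M_n$ then reduces to the difference between expected and observed information, which can be made positive in a curved model. The asymmetry of the comb ensures that a small move of $\theta$ away from the MLE lowers the criterion.

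\subsection{Stability and local expansions}

The model is regular throughout this section. Fix an increasing sequence of compact sets $\overline\Theta\cap\{|\theta|\le j\}$ and an envelope for each. For probability measures which integrate these envelopes, write $Q_j\Rightarrow Q$ if $Q_j\to Q$ weakly and $Q_jH\to QH$ for each of them. The next lemma is a version of Wald's argument \cite{W}.

\begin{lemma}\label{stable}
Let $Q_j\Rightarrow Q$. Then $Q_jA_{\theta,\alpha}$ and $M_{Q_j}(\theta,\alpha)$ are continuous on $\overline\Theta\times\overline\Theta$ and converge to $QA_{\theta,\alpha}$ and $M_Q(\theta,\alpha)$, uniformly on compact sets. If $\Theta$ is unbounded, they tend to $+\infty$ and $-\infty$ respectively as $|\alpha|\to\infty$, uniformly in $j$ and for $\theta$ in compact sets. In particular the suprema defining $D_{Q_j}$ are attained in $\overline\Theta$, and $D_{Q_j}$ converges locally uniformly to the continuous function $D_Q$.
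\end{lemma}

\begin{proof}
On a compact set of parameters, the integrands in (\ref{M}) are jointly continuous and bounded by a multiple of an envelope $H$. The finite measures $H\,dQ_j$ converge weakly, hence are tight. This gives the first claim. Next take a compact $K_0\subset\X$ with $Q_j(K_0)\geq1/2$ for all $j$. By (R4), for large $|\alpha|$,
\[
Q_jA_{\theta,\alpha}\geq\tfrac12\inf_{K_0}A_{\theta,\alpha}-Q_jH\longrightarrow+\infty .
\]
Finally $M_{Q_j}\le\sup\tilde b-Q_jA$ by (\ref{M}).
\end{proof}

Fix $\theta_0\in\Theta$, and write $P$, $s$, $\ddot\ell$ for $P_{\theta_0}$, $s_{\theta_0}$, $\ddot\ell_{\theta_0}$. By (R2) and (R3), $Ps=0$ and the matrix $I:=P[ss^\top]=-P\ddot\ell$ is positive definite. Put $J_Q:=-Q\ddot\ell$, and let $H$ be the envelope of a closed ball in $\Theta$ centered at $\theta_0$.

\begin{lemma}\label{local}
Let $h=tv$ with $|v|=1$ and $t\downarrow0$, and put $A:=A_{\theta_0,\theta_0-h}$. Uniformly in $v$, and in probability measures $Q$ such that $Qs=0$ and $QH^3$ stays bounded,
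\begin{align}
\frac2{t^2}\,QA&=v^\top J_Qv+O(t),\label{E0}\\
\frac2{t^2}\,M_Q(\theta_0,\theta_0-h)&=v^\top(I-J_Q)v-P\left[a(A)(v\cdot s)^2\right]\nonumber\\
&\qquad-Q\left[(1-a(A))(v\cdot s)^2\right]+O(t),\label{E1}\\
\nabla_\theta\left[M_Q(\theta,\theta-h)\right]_{\theta=\theta_0}&=J_Qh+O(t^{3/2}).\label{E2}
\end{align}
The gradient in (\ref{E2}) is continuous in $(\theta,h)$ on a fixed neighborhood of $(\theta_0,0)$.
\end{lemma}

\begin{proof}
Taylor's formula gives $A=h\cdot s-\frac12h^\top\ddot\ell h+O(t^3H)$, whence (\ref{E0}). Also $A^2=t^2(v\cdot s)^2+O(t^3H^2)$. By (\ref{bounds}), both $b(A)$ and $\tilde b(A)$ equal
\[
\tfrac12t^2(1-a(A))(v\cdot s)^2+O(t^3H^3).
\]
Inserting this in (\ref{M}) gives (\ref{E1}).

Put $\dot A:=s_{\theta_0}-s_{\theta_0-h}=\ddot\ell h+O(t^2H)$. By (R3) we may differentiate (\ref{M}) under the integral signs, and the gradient is continuous. At $\theta_0$ it equals
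\[
P[\tilde b(A)s]+P[\tilde b'(A)\dot A]-Q\dot A-Q[b'(A)\dot A].
\]
The third term is $J_Qh+O(t^2)$, and the others are $O(t^{3/2})$ by (\ref{bounds}).
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Assume that the model is not an exponential family.

\medskip\noindent\textbf{Step 1. A direction of curvature.}
Put $\sigma_\theta:=(1,s_\theta)\in\R^{d+1}$, and let $S_\theta$ be the space of functions spanned by its components. By (R2), no nontrivial combination of these components vanishes on a set of positive measure. We claim that there are $\theta_0\in\Theta$ and a unit vector $v_0$ such that
\begin{equation}\label{curv}
v_0^\top\ddot\ell_{\theta_0}v_0\notin S_{\theta_0}.
\end{equation}
This is the classical fact that a model with zero curvature is exponential \cite{E,AN}. We recall the argument.

If the claim fails, then by polarization every entry of $\ddot\ell_\theta$ belongs to $S_\theta$. The coefficients are continuous in $\theta$, as one sees by evaluating at $d+1$ suitable points. Along any smooth path in $\Theta$, the vector $\sigma_\theta(x)$ then solves a linear differential equation whose coefficients do not depend on $x$. Since $\Theta$ is connected, $S_\theta$ is a fixed space $S$. Fix $\theta_*$ and put $T:=s_{\theta_*}$. Integrating the score along paths gives $\ell_\theta-\ell_{\theta_*}\in S$, that is
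\[
\ell_\theta=\ell_{\theta_*}+\beta(\theta)\cdot T-c(\theta).
\]
The map $\beta$ is $C^1$. Its Jacobian is invertible because $S_\theta=S$, and it is injective by identifiability. So the model is exponential, a contradiction.

We use the notation of Lemma \ref{local} at this point $\theta_0$, and write $\sigma:=\sigma_{\theta_0}$.

\medskip\noindent\textbf{Step 2. A law with a deficit of observed information.}
By (\ref{curv}), the components of $\sigma$ and $v_0^\top\ddot\ell v_0$ are linearly independent continuous functions. So there is a continuous $\rho$ with compact support such that
\[
P[\rho\sigma]=0,\qquad v_0^\top Rv_0=1,\qquad\text{where }R:=P[\rho\ddot\ell].
\]
For small $\varepsilon>0$, the formula $dQ^\varepsilon:=(1+\varepsilon\rho)\,dP$ defines a probability measure with $Q^\varepsilon s=0$ and $J:=J_{Q^\varepsilon}=I-\varepsilon R$.

The open set $\{v_0\cdot s>0\}$ is not empty, since $Ps=0$. Choose a continuous $\kappa_0$ with values in $[0,1]$, not identically zero, with compact support in this set. Write $y_-:=\max(-y,0)$ and put
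\[
L:=P[\kappa_0s],\qquad c_0:=\min\left\{P\left[\kappa_0(v\cdot s)_-^2\right]:\ |v|=1,\ v\cdot L\le0\right\}.
\]
Then $c_0>0$. Indeed, if $P[\kappa_0(v\cdot s)_-^2]=0$ for a unit vector $v$, then $v\cdot s>0$ almost everywhere on $\{\kappa_0>0\}$, and so $v\cdot L>0$.

Fix $\varepsilon>0$ so small that $\varepsilon|\rho|\le1/2$, that $J$ is positive definite, that the operator norm of $\varepsilon R$ is less than $c_0/2$, and that
\begin{equation}\label{global}
Q^\varepsilon A_{\theta_0,\alpha}>0\quad\text{and}\quad M_{Q^\varepsilon}(\theta_0,\alpha)<0\qquad\text{for all }\alpha\in\overline\Theta\setminus\{\theta_0\}.
\end{equation}
Let us check that (\ref{global}) holds for small $\varepsilon$. For $Q=Q^\varepsilon$, the right sides of (\ref{E0}) and (\ref{E1}) are respectively $v^\top Iv$ and $-v^\top Iv$, up to $O(\varepsilon)+O(t)$. This settles a fixed ball around $\theta_0$. Outside this ball, $PA>0$ and $M_P=P[(f-g)(A)]<0$ by identifiability. By Lemma \ref{stable} these inequalities persist for small $\varepsilon$.

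\medskip\noindent\textbf{Step 3. Moving the mass onto the teeth.}
Choose $\eta\in\,]0,1/4[$ with $2\eta\,v_0^\top Iv_0\le\varepsilon/4$, and then $t_k\downarrow0$ with $\frac14\sin^2\sqrt{\log(1/t_k)}=\eta$. Let $A_k$ and $G$ be as in Lemma \ref{teeth}, with $v_k=v=v_0$. Choose a continuous $\kappa$ with values in $[0,1]$, not identically zero, with compact support in $G$, such that
\[
Q^\varepsilon\left[(1-\kappa)(v_0\cdot s)^2\right]\le\varepsilon/4 .
\]
Define
\[
d\tilde Q_k:=\left(1-\kappa+\kappa\,\psi(A_k)\right)dQ^\varepsilon .
\]
By Lemma \ref{teeth}(a), $\tilde Q_k\zeta\to Q^\varepsilon\zeta$ for every continuous $P$-integrable $\zeta$. We now correct the total mass and the mean score. The matrix $Q^\varepsilon[\kappa\sigma\sigma^\top]$ is invertible, so that for large $k$ we may put
\[
\xi_k:=\left(\tilde Q_k[\kappa\sigma\sigma^\top]\right)^{-1}\left(Q^\varepsilon\sigma-\tilde Q_k\sigma\right),\qquad dQ_k:=(1+\kappa\,\xi_k\cdot\sigma)\,d\tilde Q_k .
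\]
Then $\xi_k\to0$ and $Q_k\sigma=Q^\varepsilon\sigma$. For large $k$, $Q_k$ is therefore a probability measure with $Q_ks=0$. Again $Q_k\zeta\to Q^\varepsilon\zeta$ for every continuous $P$-integrable $\zeta$. In particular $Q_k\Rightarrow Q^\varepsilon$, $J_{Q_k}\to J$, and $Q_kH^3$ is bounded. By Lemma \ref{teeth}(c), there is a constant $C_0$ such that, for large $k$,
\begin{equation}\label{density}
dQ_k\le C_0\,dP\quad\text{on the support of }\kappa_0 .
\end{equation}

Using (\ref{E0}) on a fixed ball around $\theta_0$, and (\ref{global}) with Lemma \ref{stable} outside it, we get for large $k$
\begin{equation}\label{mle}
Q_kA_{\theta_0,\alpha}>0\qquad\text{for all }\alpha\in\overline\Theta\setminus\{\theta_0\}.
\end{equation}
Thus $\theta_0$ is the maximum likelihood parameter for $Q_k$.

Apply (\ref{E1}) with $Q=Q_k$ and $h=t_kv_0$. The first term tends to $\varepsilon$. By Lemma \ref{teeth}(c), $P[a(A_k)(v_0\cdot s)^2]$ has a limit at most $2\eta\,v_0^\top Iv_0\le\varepsilon/4$. By (\ref{top}),
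\[
Q_k\left[(1-a(A_k))(v_0\cdot s)^2\right]\le(1+o(1))\,Q^\varepsilon\left[(1-\kappa)(v_0\cdot s)^2\right]\le\varepsilon/4+o(1).
\]
Hence $D_{Q_k}(\theta_0)>0$ for large $k$.

\medskip\noindent\textbf{Step 4. The inner maximizers lie in a half space.}
Let $\mathcal H_k$ be the compact set of all $h$ such that $\theta_0-h\in\overline\Theta$ and $M_{Q_k}(\theta_0,\theta_0-h)=D_{Q_k}(\theta_0)$. For large $k$ it does not contain $0$, by Step 3. By (\ref{global}) and Lemma \ref{stable}, $\max\{|h|:h\in\mathcal H_k\}\to0$.

Along any subsequence, take $h_k\in\mathcal H_k$ with $h_k/|h_k|\to v$, and put $A_k^*:=A_{\theta_0,\theta_0-h_k}$. The left side of (\ref{E1}) is positive at $h_k$. Therefore
\[
\limsup_k\,Q_k\left[(1-a(A_k^*))(v\cdot s)^2\right]\le\varepsilon\,v^\top Rv<c_0/2 .
\]
On the other hand, (\ref{density}) gives
\[
Q_k\left[(1-a(A_k^*))(v\cdot s)^2\right]\geq Q_k\left[\kappa_0(v\cdot s)_-^2\right]-C_0\,P\left[\kappa_0\,a(A_k^*)(v\cdot s)_-^2\right].
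\]
The last term tends to $0$ by Lemma \ref{teeth}(b). The first term on the right tends to $Q^\varepsilon[\kappa_0(v\cdot s)_-^2]$, which is at least $\frac12P[\kappa_0(v\cdot s)_-^2]$. It follows that $P[\kappa_0(v\cdot s)_-^2]<c_0$, and so $v\cdot L>0$. Since the subsequence was arbitrary, there is $c_1>0$ such that, for large $k$,
\[
h\cdot L\geq c_1|h|\qquad\text{for all }h\in\mathcal H_k .
\]

Put $\nu:=-J^{-1}L$. By (\ref{E2}), uniformly for $h\in\mathcal H_k$,
\begin{equation}\label{descent}
\nu\cdot\nabla_\theta\left[M_{Q_k}(\theta,\theta-h)\right]_{\theta=\theta_0}=-h\cdot L+o(|h|)\qquad(k\to\infty).
\end{equation}
Fix $k$ so large that (\ref{mle}) holds and that (\ref{descent}) is negative on $\mathcal H_k$. Write $Q:=Q_k$.

We now use Danskin's argument \cite{D}. Put $\theta_\tau:=\theta_0+\tau\nu$, and choose $h_\tau$ with $D_Q(\theta_\tau)=M_Q(\theta_\tau,\theta_\tau-h_\tau)$. By Lemma \ref{stable}, the distance from $h_\tau$ to $\mathcal H_k$ tends to $0$ as $\tau\downarrow0$. The directional derivative in (\ref{descent}) remains negative on a neighborhood of $\{\theta_0\}\times\mathcal H_k$. So for a small $\tau>0$, which we fix,
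\begin{equation}\label{better}
D_Q(\theta_\tau)=M_Q(\theta_\tau,\theta_\tau-h_\tau)<M_Q(\theta_0,\theta_0-h_\tau)\le D_Q(\theta_0).
\end{equation}

\medskip\noindent\textbf{Step 5. Samples.}
Let $X_1,X_2,\dots$ be i.i.d. with law $Q$. Almost surely $P_n\Rightarrow Q$. By (\ref{mle}) and Lemma \ref{stable}, for large $n$ the likelihood attains its maximum on $\overline\Theta$, and all its maximizers tend to $\theta_0$. In particular they lie in $\Theta$. Also $D_n\to D_Q$ locally uniformly. By (\ref{better}), for large $n$ every maximizer $\theta_{ML}$ satisfies
\[
D_n(\theta_{ML})>D_n(\theta_\tau).
\]
The probability of this event under $Q^{\otimes n}$ tends to $1$. Since $Q\ll P_\theta$, it has positive probability under $P_\theta^{\otimes n}$ for every $\theta$ and every large $n$. The proof is complete. \qed

\begin{remark}
Under the law $Q$, the minimizers of $D_n$ eventually avoid a fixed neighborhood of $\theta_0$, while the MLE converges to $\theta_0$. This law is a perturbation of a member of the model. The theorem concerns exact equality of the two estimators, and does not contradict their asymptotic equivalence under the model.
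\end{remark}

A sequence of smooth divergences can replace $\varphi_*$.

\begin{corollary}\label{sequence}
There is a sequence of $C^\infty$ divergence functions, each of which reproduces the MLE on every exponential family, such that on a regular non exponential model only finitely many of them reproduce the MLE.
\end{corollary}

\begin{proof}
In (\ref{phistar}) replace $b(u)$ by $b_j(u):=b(u)(1-\omega(ju))$. This function is $C^\infty$ and satisfies $0\le b_j\le b$, and $|b_j'|\le3/4$ for large $j$. For such $j$ we obtain a divergence function to which the proof of Proposition \ref{direct} applies. By (\ref{M}), the replacement changes $D_n$ by $O(j^{-2})$, uniformly. So the strict inequality of Step 5, for one fixed sample, persists for all large $j$.
\end{proof}

\section{Smooth divergences outside exponential families}

The models of this section are those in which a fixed power of the likelihood ratio is an affine function of the score. They are instances of the $\lambda$-exponential families of Wong and Zhang \cite{WZ}, up to the sign convention for $\lambda$.

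\subsection{The smoothness of $\varphi_*$ is sharp}

We show that the H\"older condition satisfied by $\varphi_*''$ cannot be replaced by a Lipschitz condition in Theorem \ref{main}, and that the sequence in Corollary \ref{sequence} cannot be replaced by finitely many functions with the smoothness below.

\begin{theorem}\label{smooth}
Consider finitely many divergence functions, each with a second derivative which is positive and Lipschitz on a neighborhood of $1$. There is a regular one-parameter model, with $\Theta$ a bounded interval, which is not an exponential family and on which all of them reproduce the MLE.
\end{theorem}

\begin{proof}
Multiplying by constants, we may assume $\varphi''(1)=1$ for each function. All constants below are chosen common to the finite set. Near $0$ we have $g'(u)=e^{2u}\varphi''(e^u)$ and $(g-f)'=(1-e^{-u})g'$. So on a neighborhood of $0$, $g'$ is Lipschitz with some constant $K$, takes values in $[1/2,3/2]$, and $g(u)-f(u)\geq u^2/4$.

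Fix $\lambda\geq\max(1,2K)$ and put $\Gamma(y):=g(u)$, where $u=\lambda^{-1}\log y$. Near $y=1$ the derivative $\Gamma'$ is Lipschitz, and almost everywhere
\[
\Gamma''(y)=\frac1{\lambda y^2}\left(\frac{g''(u)}\lambda-g'(u)\right).
\]
Hence there is an open interval $\mathcal Y$ containing $1$ on which
\begin{equation}\label{Gamma}
-\frac4\lambda\le\Gamma''\le0\quad\text{a.e.},\qquad g(u)-f(u)\geq\frac{(y-1)^2}{8\lambda^2}.
\end{equation}

Let $\tau:=1/(64\lambda)$ and consider the model
\[
p_\theta(x):=c(\theta)\,(1+\theta x)^{-1/\lambda}\,(1-x^2)^{\tau-1},\qquad|x|<1,\quad|\theta|<\delta,
\]
where $c(\theta)$ is the normalizing constant and $\delta<1$ will be small. Put $Z:=x/(1+\theta x)$. This function ranges between $Z_-:=-1/(1-\theta)$ and $Z_+:=1/(1+\theta)$. Direct computation gives
\[
s_\theta=-\frac{Z-P_\theta Z}\lambda,\qquad \lambda\,\ddot\ell_\theta=Z^2-P_\theta Z^2-\frac{\operatorname{Var}_\theta Z}\lambda .
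\]
The model is regular, with constant envelopes. It is not exponential, since $s_\theta$ is not an affine function of $s_0$ for $\theta\neq0$.

At $\theta=0$ we have $Z=x$, $P_0x=0$ and $P_0x^2=1/(1+2\tau)$. Therefore
\[
\lambda\,\ddot\ell_0\le1-\frac{1+1/\lambda}{1+2\tau}<0 .
\]
For small $\delta$ the log likelihood of every sample is thus strictly concave, and a root maximizes it. Expansion (\ref{first}) holds by the remark following Lemma \ref{roots}.

Let $\theta$ be a root, so that $P_nZ=P_\theta Z$, and let $\alpha\neq\theta$. The function
\[
y:=e^{\lambda A}=\left(\frac{c(\theta)}{c(\alpha)}\right)^{\lambda}\left(1+(\alpha-\theta)Z\right)
\]
is affine in $Z$; call its slope $q$. For small $\delta$, the closure $[y_-,y_+]$ of its range lies in $\mathcal Y$, whatever $\theta$ and $\alpha$. Let $\Lambda$ be the affine function which agrees with $\Gamma$ at $y_-$ and $y_+$. By (\ref{Gamma}),
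\[
0\le\Gamma(y)-\Lambda(y)\le\frac2\lambda(y_+-y)(y-y_-)=\frac{2q^2}\lambda(Z_+-Z)(Z-Z_-).
\]
Since $P_n\Gamma(y)\geq P_n\Lambda(y)=P_\theta\Lambda(y)$, we obtain
\begin{align*}
M_n(\theta,\alpha)&=-P_\theta[(g-f)(A)]+P_\theta\Gamma(y)-P_n\Gamma(y)\\
&\le q^2\left\{-\frac{\operatorname{Var}_\theta Z}{8\lambda^2}+\frac2\lambda P_\theta\left[(Z_+-Z)(Z-Z_-)\right]\right\}.
\end{align*}
The expression in braces depends only on $\theta$, and it is continuous. At $\theta=0$ it equals
\[
\frac1{1+2\tau}\left(-\frac1{8\lambda^2}+\frac{4\tau}\lambda\right)=-\frac1{16\lambda^2(1+2\tau)} .
\]
It is therefore negative on $\Theta$ for small $\delta$, and Lemma \ref{roots} applies.
\end{proof}

\subsection{Power divergences in two classical models}

For the usual power divergences no restriction of the parameter space is needed.

\begin{theorem}\label{power}
The function $\varphi_\gamma$ reproduces the MLE on the logistic location model for $0\le\gamma\le3/2$, and on the Cauchy location-scale model for $0\le\gamma\le2$.
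\end{theorem}

\begin{proof}
Put $\lambda=1/2$ in the logistic case and $\lambda=1$ in the Cauchy case. We claim that for all $\theta$ and $\alpha$,
\begin{equation}\label{hyper}
e^{\lambda A}=\cosh\lambda t+Y\sinh\lambda t ,
\end{equation}
where $t\geq0$ is a constant, and $Y$ is a linear combination of the components of $s_\theta$ with $|Y|\le1$.

In the logistic model, $p_\theta(x)=\frac14\cosh^{-2}((x-\theta)/2)$ and $s_\theta=\tanh((x-\theta)/2)$. The addition formula for $\cosh$ gives (\ref{hyper}) with $t=|\theta-\alpha|$ and $Y=\pm s_\theta$.

In the Cauchy model we may take $\theta=(0,1)$ by equivariance. The two components of the score are $s_1=2x/(1+x^2)$ and $s_2=(x^2-1)/(1+x^2)$, and $s_1^2+s_2^2=1$. For $\alpha=(\mu,\varsigma)$,
\[
e^A=\frac{\varsigma^2+(x-\mu)^2}{\varsigma(1+x^2)}=\frac{1+\mu^2+\varsigma^2}{2\varsigma}-\frac\mu\varsigma\,s_1+\frac{1-\mu^2-\varsigma^2}{2\varsigma}\,s_2 .
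\]
The square of the constant term exceeds the sum of the squares of the other two coefficients by exactly $1$. This proves (\ref{hyper}).

In both cases $|A|\le t$, and $t=O(|\theta-\alpha|)$ as $\alpha\to\theta$. So (\ref{first}) holds. Let $\theta$ be a root. Then $P_nY=0=P_\theta Y$, whence $P_nB_\lambda(A)=P_\theta B_\lambda(A)$. By (\ref{boxcox}) we have to show that $P_\theta B_{\gamma-1}(A)\le P_nB_\gamma(A)$ for $0\le\gamma\le\lambda+1$.

If $\lambda\le\gamma\le\lambda+1$, we use that $B_\gamma(u)$ is nondecreasing in $\gamma$:
\[
P_\theta B_{\gamma-1}(A)\le P_\theta B_\lambda(A)=P_nB_\lambda(A)\le P_nB_\gamma(A).
\]

If $0\le\gamma<\lambda$, then $B_\gamma(A)$ is a concave function of $Y\in[-1,1]$, and $P_nY=0$. Therefore
\[
P_nB_\gamma(A)\geq\tfrac12\left(B_\gamma(t)+B_\gamma(-t)\right).
\]
For $\gamma=0$ this reads $P_nA\geq0=P_\theta B_{-1}(A)$. It also shows that every root maximizes the likelihood, a fact due to Copas \cite{C} in the Cauchy case. For $0<\gamma<\lambda$ the lower bound equals $2\sinh^2(\gamma t/2)/\gamma$. On the other side, $B_{\gamma-1}(A)$ is a convex function of $e^{-A}$, which lies in $[e^{-t},e^t]$ and has mean $1$ under $P_\theta$. Comparison with the law of mean $1$ on the two endpoints gives
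\begin{align*}
P_\theta B_{\gamma-1}(A)&\le\frac1{1-\gamma}\left(1-\frac{\cosh((1/2-\gamma)t)}{\cosh(t/2)}\right)
=\frac{2\sinh(\gamma t/2)\sinh((1-\gamma)t/2)}{(1-\gamma)\cosh(t/2)}\\
&\le2\sinh(\gamma t/2)\tanh(t/2)\le\frac{2\sinh^2(\gamma t/2)}\gamma .
\end{align*}
Lemma \ref{roots} concludes the proof.
\end{proof}

\begin{remark}
The logistic location model is regular and is not exponential. On this model, therefore, the whole continuum of power divergences from $\varphi_0$ to $\varphi_{3/2}$ reproduces the MLE, whereas $\varphi_*$ does not.
\end{remark}

\end{document}
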